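# Group-Sparse Subspace Fusion: An Exact Detection Threshold for Every Arrangement and Every Fixed Number of Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Group Subspace Recovery (RoGSuRe) clusters multi-modal data through a group-sparse self-representation. Its original guarantee is only sufficient, omits the entrywise penalty, and excludes intersecting subspaces. We first extend that guarantee to every penalty weight under a weaker hypothesis. We then find the exact asymptotic threshold for subspace detection in the semi-random model, for every arrangement of a fixed number of clusters, every fixed number of modalities and every penalty weight. The threshold compares a convex program in the subspaces with the root of one scalar equation. It shows that two sensors can succeed together when each fails alone. Finally, when some modalities cannot distinguish the clusters at all, we determine the number of modalities required, including the leading constant.

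## I. Introduction

A union of subspaces models data whose classes each have few degrees of freedom. Sparse Subspace Clustering (SSC) [2] finds the classes by writing each point as a sparse combination of the others. For objects observed by several sensors, Ghanem, Panahi, Krim and Kerekes [1] proposed RoGSuRe, which couples these representations through a group norm and adds an entrywise penalty of weight $\rho$. They prove that, for $\rho=0$, no point selects another cluster if the cosine of every angle between subspaces is below a certain inradius. As we show, this hypothesis already forces each modality to succeed alone, so it cannot explain a gain from fusion.

For one modality, Soltanolkotabi and Candès [3] showed that random points can be separated on intersecting subspaces. At constant sampling density, their condition asks for a normalized affinity of order $1/\log n$, where $n$ is the number of points. Noise is treated in [4], and tight deterministic conditions in [5]. For several views, Wang [6] gave a necessary and sufficient condition in terms of an atomic norm of the data. Further geometric conditions appear in [7], and a least-squares model with shared coefficients is studied in [8]. Closely related group-sparse programs arise in submodule clustering [9], [10]. The semi-random guarantee in [10] is sufficient only, and involves a logarithmic factor and an inradius whose size is conjectured. The benefit of many channels for recovering a fixed sparse support was established in [11], [12].

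Our objective is to decide, from the subspaces and the sampling density alone, whether fusion succeeds. Our main result, Theorem 2, does so for arbitrary subspaces, with no gap in constants and without requiring many modalities. Theorem 1 strengthens the deterministic result of [1], and Theorem 3 treats a growing number of modalities. We use the dual certificates of [3] and Gordon's inequality [13], applied to optimization as in [14], [15] and to several matrices as in [16], [17].

Section II formulates the problem and states the theorems. Section III evaluates the threshold for specific arrangements, and Section IV concludes. The proofs are in the appendices.

## II. Group-Sparse Subspace Fusion

### A. Problem Formulation

There are $n$ objects, divided into clusters $C_1,\dots,C_P$ with $P\ge2$, and $T$ modalities. In modality $t$, object $k$ is a unit vector $x_k(t)\in\mathbb R^{m_t}$, and cluster $I$ spans a subspace $S_I(t)$. Write $\mathcal S_I=\bigoplus_tS_I(t)$. Unlabeled norms are Euclidean, and $\circ$ is the entrywise product. For object $j$, the program of [1, Eqn. (9)] is
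$$\min\sum_{k\ne j}\nu(w_k)\quad\text{s.t.}\quad x_j(t)=\sum_{k\ne j}w_k(t)x_k(t)\ \ \forall t,\tag{1}$$
where $w_k\in\mathbb R^T$ and $\nu(w)=\|w\|+\rho\|w\|_1$. The dual norm $\nu^*$ is monotone in the absolute values of the coordinates, and
$$\nu^*(c)\le1\iff\sum_t\psi(c_t^2)\le1,\qquad\psi(u)=(\sqrt u-\rho)_+^2.\tag{2}$$
The function $\psi$ is convex on $[0,\infty)$.

**Definition 1.** For $j\in C_I$, an index $k\notin C_I$ is *foreign*. Object $j$ is *correct* if every minimizer of (1) vanishes at all foreign indices. The *subspace detection property* holds if all objects are correct.

### B. Theoretical Discussion: Deterministic Data

**Theorem 1.** *Suppose that for all $I$, $j\in C_I$, $k\notin C_I$ and nonzero $z\in\mathcal S_I$,*
$$\sum_t\langle x_k(t),z(t)\rangle^2<\max_{q\in C_I\setminus\{j\}}\sum_t\langle x_q(t),z(t)\rangle^2.\tag{3}$$
*Then the subspace detection property holds for every $\rho\ge0$. It also holds for every nonempty subset of the modalities.*

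This contains Theorem 1 of [1]. Let $\theta(t)$ be the smallest angle between distinct subspaces in modality $t$. Let $r_j$ be the inradius, within $\mathcal S_I$, of the convex hull of the points $(\xi_tx_q(t))_t$ with $\|\xi\|\le1$ and $q\in C_I\setminus\{j\}$. The left side of (3) is at most $\max_t\cos^2\theta(t)\|z\|^2$, and the right side is at least $r_j^2\|z\|^2$. Hence the hypothesis $\max_t\cos^2\theta(t)<\min_jr_j^2$ of [1] implies (3).

The last assertion shows that neither condition can exhibit a fusion gain. In fact, projecting onto one modality shows that $r_j$ never exceeds a single-modality inradius, contrary to the discussion in [1].

### C. Theoretical Discussion: A Fixed Number of Modalities

**Definition 2** (Semi-random model, after [3]). The subspaces $S_I(t)$ are arbitrary of dimension $d$, with orthonormal bases $U_I(t)$. Each cluster has $N+1$ objects. All $x_k(t)$ are independent and uniform on the unit spheres of their subspaces. The ratio $\gamma=d/N\in(0,1)$ is fixed, and $d\to\infty$.

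Throughout, $g\sim\mathcal N(0,\mathrm{Id}_T)$. The proximal map of $\lambda\nu$ is
$$\eta_\lambda(g)=\Big(1-\frac{\lambda}{\|\tilde g\|}\Big)_+\tilde g,\qquad\tilde g_t=\operatorname{sign}(g_t)(|g_t|-\lambda\rho)_+.$$

**Definition 3.** The *tolerance* $\lambda=\lambda(T,\rho,\gamma)$ is the root of
$$\mathbb E\langle g,\eta_\lambda(g)\rangle=\gamma T.\tag{4}$$

The root is unique, because the left side decreases continuously and strictly from $T$ to $0$.

**Definition 4.** The *overlap index* $\Lambda_I\in[0,\infty]$ is the infimum of the $\ell$ for which the following convex system is feasible. The unknowns are matrices $R_L(t)\in\mathbb R^{m_t\times d}$ for $L\le P$, numbers $\sigma_J(t)$, and measurable maps $u_J:\mathbb R^T\to\mathbb R^T$. For all $t$ and all $J\ne I$,
$$U_I(t)^\top R_I(t)=\mathrm{Id}_d,\qquad U_I(t)^\top R_J(t)=0,\tag{5a}$$
$$\Big(\frac1d\sum_L\|U_J(t)^\top R_L(t)\|_F^2\Big)^{1/2}\le\sigma_J(t),\tag{5b}$$
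$$\|\sigma_J(t)g_t-u_J(g)_t\|_{L^2}\le\frac{\sqrt\gamma}{d}\operatorname{tr}\big(U_J(t)^\top R_J(t)\big),\tag{5c}$$
$$\nu^*(u_J(g))\le\ell\quad\text{almost surely}.\tag{5d}$$

**Theorem 2.** *Fix $P$, $T$, $\rho\ge0$ and $\varepsilon>0$. For every sequence of arrangements in the semi-random model:*

*(a) If $\max_I\Lambda_I\le\lambda-\varepsilon$, the subspace detection property holds with probability tending to one.*

*(b) If $\Lambda_I\ge\lambda+\varepsilon$, each given object of $C_I$ is incorrect with probability tending to one.*

Thus $\max_I\Lambda_I<\lambda$ is the exact counterpart of the comparison between angle and inradius in [1]. The tolerance does not involve the subspaces, and the overlap index does not involve the sampled points. In (5), the matrices $R_L$ extend a dual certificate from $\mathcal S_I$ to the ambient space. A point of cluster $J$ sees this extension as a Gaussian vector with scales $\sigma_J(t)$. The trace in (5c) is the budget available for moving that vector into the dual ball.

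### D. Theoretical Discussion: A Growing Number of Modalities

If two clusters share their subspace in one modality, then $\Lambda_I=\infty$ (Section III), and no fixed $T$ suffices. To find how fast $T$ must grow, define the normalized affinity $a_{IJ}(t)=\|U_I(t)^\top U_J(t)\|_F/\sqrt d\in[0,1]$.

**Theorem 3.** *In the semi-random model, let $P$, $T$ and $\rho$ vary subject to $T\log n=d^{o(1)}$. Fix $\varepsilon>0$ and $0<\varphi<(1-\gamma)^2$, and put*
$$T^*=\frac{4\log n}{D((1-\gamma)^2)},\qquad D(y)=y-\varphi-\varphi\log\frac y\varphi.$$

*(a) Suppose $\rho=0$, $T\ge(1+\varepsilon)T^*$, and $\sum_ta_{IJ}(t)^2\le\varphi T$ for all $I\ne J$. Then the subspace detection property holds with probability tending to one.*

*(b) Suppose $T\le(1-\varepsilon)T^*$, and all clusters have the same subspace in each of $\lfloor\varphi T\rfloor\ge1$ modalities. Then, for any $\rho\ge0$, the property fails with probability tending to one.*

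If the subspaces in (b) are orthogonal in the remaining modalities, they satisfy the affinity bound in (a). Hence $T^*$ is the exact requirement over that class of arrangements, and no choice of $\rho$ lowers it.

## III. Fusion Gain in Specific Arrangements

### A. Two Clusters

Let $P=2$, and let $V(t)=S_1(t)\cap S_2(t)$ have dimension $s_td$. Constraint (5a) fixes the components of $R_I(t)$ and $R_J(t)$ along $V(t)$. They contribute $s_t$ to the square of the left side of (5b), and nothing to the trace. The components along $S_J(t)\cap V(t)^\perp$ are free, because this space is the projection of $S_I(t)^\perp$ onto $S_J(t)$.

By Cauchy–Schwarz, the largest possible trace is therefore $d\sqrt{(1-s_t)(\sigma_t^2-s_t)}$. So $\Lambda_1=\Lambda_2$ is the infimum of the $\ell$ for which some $\sigma_t\ge\sqrt{s_t}$ and some $u$ satisfy
$$\nu^*(u(g))\le\ell,\qquad\mathbb E(\sigma_tg_t-u(g)_t)^2\le\gamma(1-s_t)(\sigma_t^2-s_t)\ \ \forall t.$$
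Only the dimensions of the intersections matter, and the index is infinite if some $s_t=1$. Adding further clusters can only increase it.

If all $s_t$ equal $s<1$, convexity and symmetry allow us to take equal $\sigma_t$ and to let $u$ be the projection onto the dual ball. Rescaling by $\ell$ gives
$$\Lambda_1^2=s\Big/\max_{\sigma\ge0}\Big\{\sigma^2-\frac{\mathbb E\|\eta_1(\sigma g)\|^2}{T\gamma(1-s)}\Big\}.\tag{6}$$
This is continuous in $s$, vanishes at $s=0$, and tends to infinity as $s\to1$. In particular, intersections of dimension proportional to $d$ are tolerated in all modalities at once.

### B. Two Sensors That Succeed Only Together

Fix any $\gamma$, take $\rho=0$, and write $\lambda_T$ for the tolerance. Equation (4) reads $\mathbb E\,g_1^2(1-\lambda_T/\|g\|)_+=\gamma$, so $\lambda_2>\lambda_1$. Choose $s$ so that the index in (6) for $T=1$, call it $\Lambda(s)$, lies strictly between $\lambda_1$ and $\lambda_2$.

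Take three clusters. In modality 1, let $S_1$ and $S_2$ meet in dimension $\lfloor sd\rfloor$, with $S_3$ orthogonal to both. In modality 2, exchange the roles of clusters 2 and 3. Either modality alone has $\Lambda_1\ge\Lambda(s)-o(1)$, so it fails by Theorem 2(b).

In the fused problem, each pair of clusters overlaps in at most one modality. For that pair and modality, use the two-cluster solution, with matrices taking values in the span of the pair. Use $R_I=U_I$ when $S_I$ is the orthogonal subspace, and set all other unknowns to zero. This gives $\max_I\Lambda_I\le\Lambda(s)+o(1)$, so fusion succeeds by Theorem 2(a).

## IV. Conclusion

We extended the deterministic guarantee of RoGSuRe to all penalty weights and found its exact detection threshold in the semi-random model. The threshold shows a strict gain from fusion with only two sensors. The random results assume noiseless data, independent modalities, and equal subspace dimensions and cluster sizes. Like the theorem of [1], they concern the absence of false connections, and do not address connectivity within clusters.

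## Appendix A: Proof of Theorem 1

Fix $j\in C_I$ and $r>0$, and put $c_k(v)=(\langle x_k(t),v(t)\rangle)_t$. When (1) is restricted to $C_I$ and is feasible, its value multiplied by $r$ equals that of the dual program
$$\max_{z\in\mathcal S_I}\langle x_j,z\rangle\quad\text{s.t.}\quad\nu^*(c_q(z))\le r\ \ \forall q\in C_I\setminus\{j\}.\tag{7}$$
An *extension* of $z$ is a vector $v$ whose orthogonal projection onto $\mathcal S_I$ is $z$. The following is the usual certificate argument [3], [5].

**Lemma 1.** *Let $z$ solve (7).*

*(a) Suppose that for every nonzero $(w_k)_{k\notin C_I}$, some extension $v$ satisfies $\sum_{k\notin C_I}\langle c_k(v),w_k\rangle<r\sum_{k\notin C_I}\nu(w_k)$. Then $j$ is correct. In particular, it suffices that $\nu^*(c_k(z))<r$ for all foreign $k$.*

*(b) If $z$ is unique and $j$ is correct, some extension satisfies $\nu^*(c_k(v))\le r$ for all $k\ne j$.*

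*Proof.* (a) A feasible $w$ with nonzero foreign part has $\langle x_j,z\rangle=\sum_k\langle c_k(v),w_k\rangle<r\sum_k\nu(w_k)$. It therefore costs more than the restricted optimum.

(b) The full and restricted values agree. So the projection of a maximizer of the full dual solves (7), and equals $z$. ∎

*Proof of Theorem 1.* By (3), the points of $C_I\setminus\{j\}$ span each $S_I(t)$, so the restricted problem is feasible. Let $z$ solve (7) with $r=1$, and write $c_k=c_k(z)$.

Suppose $\nu^*(c_k)\ge1$ for a foreign $k$. Then $\sum_t\psi(c_{k,t}^2)\ge1$. Put $p_t=\psi'(c_{k,t}^2)\ge0$. The vector $(\sqrt{p_t}z(t))_t$ is nonzero, so (3) gives $q\in C_I\setminus\{j\}$ with $\sum_tp_t(c_{q,t}^2-c_{k,t}^2)>0$. By convexity,
$$\sum_t\psi(c_{q,t}^2)\ge\sum_t\psi(c_{k,t}^2)+\sum_tp_t(c_{q,t}^2-c_{k,t}^2)>1.$$
This contradicts the feasibility of $z$, so Lemma 1(a) applies. Taking $z$ supported on a subset of the modalities shows that this subset inherits (3). ∎

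## Appendix B: The Dual Vector in the Semi-Random Model

From now on, $r=\lambda/\sqrt d$ and $\delta=d^{-1/4}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-d^c)$ for a constant $c>0$ and all large $d$. Since $T\log n=d^{o(1)}$, we may intersect polynomially many (in $nT$) such events. In this appendix, constants depend only on $\gamma$.

For $k\in C_J$, write $x_k(t)=U_J(t)G_k(t)/\|G_k(t)\|$ with $G_k(t)$ standard Gaussian. W.o.p.,
$$\big|\|G_k(t)\|/\sqrt d-1\big|\le\delta\quad\text{for all }k,t.\tag{8}$$

The solution $z_j$ of (7) is almost surely unique. To see this, fix a restricted minimizer $w$. Complementary slackness gives $c_q(z)\in r\,\partial\nu(w_q)$, which determines $\langle x_q(t),z(t)\rangle$ whenever $w_q(t)\ne0$. By general position there are at least $d$ such $q$ for each $t$, and their points span $S_I(t)$. By uniqueness and rotation invariance, the direction of $z_j(t)$ is uniform in $S_I(t)$.

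**Lemma 2** (cf. [16], [17]). *Let $G_i$, $f_i$, $h_i$, for $i\le p$, be independent standard Gaussian matrices and vectors, and let $\Psi$ be continuous. Put*
$$\mathsf A=\sum_i\langle w_i,G_iy_i\rangle+\Psi(y,w),$$
$$\mathsf B=\sum_i\Big[\|y_i\|\langle h_i,w_i\rangle+\|w_i\|\langle f_i,y_i\rangle-\delta\sqrt d\|y_i\|\|w_i\|\Big]+\Psi(y,w).$$
*Minimize over one of $y,w$ and maximize over the other, each in a compact set. Then, for all $c$,*
$$\Pr(\min\max\mathsf A<c)\le\Pr(\min\max\mathsf B<c)+2pe^{-\delta^2d/2}.$$

*Proof.* Gordon's inequality [13] concerns centered Gaussian arrays $X,Y$ whose covariances agree within each row and are at least as large for $Y$ between rows. It states that $\min_a\max_b(Y_{ab}+c_{ab})$ stochastically dominates $\min_a\max_b(X_{ab}+c_{ab})$. It extends to our compact index sets by finite nets.

Let $X$ be the random part of $\mathsf B$. Let $Y=\sum_i[\langle w_i,G_iy_i\rangle+\xi_i\|y_i\|\|w_i\|]$, with independent standard Gaussian $\xi_i$. The covariance of $Y$ minus that of $X$ is
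$$\sum_i(\|y_i\|\|y_i'\|-\langle y_i,y_i'\rangle)(\|w_i\|\|w_i'\|-\langle w_i,w_i'\rangle)\ge0,$$
and it vanishes if $y=y'$ or $w=w'$. Finally, discard the event $\max_i|\xi_i|>\delta\sqrt d$. ∎

By symmetry, the signs of $G_i$, $f_i$ and $h_i$ may be changed freely.

Write $\eta=\eta_\lambda(g)$. We have $\nu^*(g-\eta)\le\lambda$ and $\eta_t(g_t-\eta_t)=\lambda(\eta_t^2/\|\eta\|+\rho|\eta_t|)$, with $0/0=0$. The arithmetic–geometric mean inequality then gives
$$\lambda\nu(e\circ\eta)\le\sum_t\frac{1+e_t^2}{2}\,\eta_t(g_t-\eta_t)\qquad(e\in\mathbb R_+^T).\tag{9}$$
Also, by (4),
$$T(1-\gamma)=\mathbb E\langle g,g-\eta\rangle\le\lambda\mathbb E\nu(g)\le\lambda(\sqrt T+\rho T).\tag{10}$$

Put $\mu^2=\mathbb E\|\eta\|^2/(\gamma T)$ and $\omega^2=1-\mu^2=\lambda\mathbb E\nu(\eta)/(\gamma T)$. By (10), $\lambda\nu(w)\ge(1-\gamma)\|w\|_1$ for all $w$. Choose $K=K(\gamma)$ with $\mathbb Eg_1^2\mathbf 1_{|g_1|>K}\le\gamma/2$. Then $\gamma=\mathbb Eg_1\eta_1\le K\mathbb E|\eta_1|+\gamma/2$, where $\eta_1$ is the first coordinate of $\eta$. Hence $\omega^2\ge(1-\gamma)/(2K)$, uniformly in $T$ and $\rho$.

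**Lemma 3.** *Let $Z$ be the feasible set of (7), possibly with one prescribed constraint deleted. Call $z\in Z$ near-optimal if $\langle x_j,z\rangle\ge T\omega-d^{-1/5}$. W.o.p.:*

*(i) $\|z\|\le3\sqrt T$ on $Z$, and $\max_Z\langle x_j,z\rangle\ge T\omega-\frac12d^{-1/5}$.*

*(ii) Every near-optimal $z$ has $\|z(t)\|=1+O(d^{-1/10})$ for all $t$. Any two near-optimal points are within $d^{-1/22}$ of each other.*

*Proof.* Use the coordinates $U_I(t)$ and condition on $x=x_j$. Let $G(t)$ have rows $G_q(t)^\top$, where $q$ runs over the retained constraints. Let $Z'$ be defined by $\nu^*((\langle G_q(t),z(t)\rangle)_t)\le\lambda$ for these $q$. By (8), each of $Z,Z'$ lies in the other dilated by $1+O(\delta)$.

We apply Lemma 2 with one block per modality. Let $h_q=(h_q(t))_t$ and $w_q^\circ=\eta_\lambda(h_q)$, and let $f^\perp(t)$ be the part of $f(t)$ orthogonal to $x(t)$. W.o.p., for all $t$, the four numbers
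$$\frac{\langle h(t),w^\circ(t)\rangle}d-1,\quad\frac{\|w^\circ(t)\|}{\sqrt d}-\mu,\quad\frac{\|f^\perp(t)\|}{\sqrt d}-1,\quad\frac{\langle f(t),x(t)\rangle}{\sqrt d}\tag{11}$$
are at most $\delta$ in absolute value. The first bound follows from (4) and Bernstein's inequality, since $0\le h_q(t)w_q^\circ(t)\le h_q(t)^2$. The others follow from Gaussian concentration, since $\eta_\lambda$ is 1-Lipschitz.

*Upper bound.* Put
$$\sigma_t=\|z(t)\|,\quad\alpha_t=\langle x(t),z(t)\rangle,\quad\beta_t=\sqrt{\sigma_t^2-\alpha_t^2},\quad e_t=\frac{\sigma_t-\mu\beta_t}{\omega^2}\ge\frac{\sigma_t}2.$$
Minimize over the $z$ with $\sum_te_t^2=T(1+\tau)$, where $\tau=C\delta$. Maximize over $w$ in a large ball, with $\Psi=-\lambda\sum_q\nu(w_q)$. For the choice $w(t)=e_tw^\circ(t)$, (9) and (11) give
$$\mathsf B\ge d\sum_t\Big[e_t(\sigma_t-\mu\beta_t)-\frac{1+e_t^2}2\omega^2\Big]-O(dT\delta)=dT\Big[\frac{\tau\omega^2}2-O(\delta)\Big].$$
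This exceeds $1$ when $C$ is large. On the other hand, $\max_w\mathsf A\le0$ for $z\in Z'$. So w.o.p. $Z'$ contains no such $z$. By homogeneity,
$$\sum_te_t^2\le T(1+O(\delta))\quad\text{on }Z.\tag{12}$$
This proves the first part of (i).

*Lower bound.* By duality, $\max_{Z'}\langle x,z\rangle$ is the minimum of $\lambda\sum_q\nu(w_q)$ subject to $G(t)^\top w(t)=x(t)$. We may restrict to $w$ of cost at most $T$. Minimize over all $w$ of such cost and maximize over $\|z(t)\|\le1$. Take $\Psi=\lambda\sum_q\nu(w_q)+\langle x,z\rangle$, and reverse the signs of $G$ and $h$. With $\mu'=\mu+4\delta$, choose
$$z(t)=\sqrt{1-\mu'^2}\,x(t)+\mu'f^\perp(t)/\|f^\perp(t)\|.$$
By (11), $\langle f(t),z(t)\rangle-\delta\sqrt d\ge\|w^\circ(t)\|$. Moreover,
$$\lambda\sum_q\nu(w_q)-\langle h,w\rangle\ge-\langle w^\circ,w\rangle\ge-\sum_t\|w^\circ(t)\|\|w(t)\|.$$
Hence $\mathsf B\ge T\sqrt{1-\mu'^2}=T(\omega-O(\delta))$. For feasible $w$, $\mathsf A$ equals the cost. This completes (i).

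*Stability.* Direct expansion gives
$$\omega^4e_t^2=\omega^2\alpha_t^2+(\beta_t-\mu\sigma_t)^2,\qquad\sigma_t=e_t+\mu(\beta_t-\mu\sigma_t)/\omega^2.$$
For near-optimal $z$, we have $\sum_te_t\ge\sum_t\alpha_t/\omega\ge T-O(d^{-1/5})$ and $\sum_t\alpha_t^2\ge T\omega^2-O(d^{-1/5})$. Together with (12), these show that $\sum_t(e_t-1)^2$ and $\sum_t(\beta_t-\mu\sigma_t)^2$ are $O(d^{-1/5})$. Thus $\sigma_t=1+O(d^{-1/10})$.

The midpoint of two near-optimal points is near-optimal. By the parallelogram law, their squared distance is $O(Td^{-1/10})\le d^{-1/11}$. ∎

## Appendix C: Proof of Theorem 2

Here constants depend only on $P,T,\rho,\gamma,\varepsilon$. We often omit $t$, and write $b_J=\operatorname{tr}(U_J^\top R_J)/d$. Call (5) *$(\ell,\kappa)$-feasible* if it is feasible after $\kappa$ is subtracted from the right side of (5c). Since $b_J\le\sigma_J$ and $|u_J(g)_t|\le(1+\rho)\ell$, every solution obeys
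$$(1-\sqrt\gamma)\sigma_J\le(1+\rho)\ell+|\kappa|.\tag{13}$$

**Lemma 4.** *Given $\ell,\varepsilon'>0$, there is $\kappa>0$, independent of $d$ and of the subspaces, such that $(\ell,-\kappa)$-feasibility implies $(\ell+\varepsilon',\kappa)$-feasibility.*

*Proof.* Take an $(\ell,-\kappa)$-solution. If $\sigma_J>1/2$, then for small $\kappa$,
$$\sqrt\gamma\,b_J\ge\|(|g_1|/2-(1+\rho)\ell)_+\|_{L^2}-\kappa\ge c>0.$$
Wherever $\sigma_J\le1/2$, replace $R_J$ by $U_J-R_IU_I^\top U_J$. This preserves (5a) and gives $b_J\ge1-\sigma_J\ge1/2$.

The new matrices have all $b_J$ bounded below, and by (13) they satisfy (5b) with all $\sigma_J$ equal to a constant. Let $u_J$ clip each $\sigma_Jg_t$ at a large constant. This gives a $(C,c')$-solution for constants $C,c'>0$. Average it with the original solution, giving it weight $\tau=\min(1,\varepsilon'/C)$, and take $\kappa\le\tau c'/2$. ∎

Fix $j\in C_I$. By Lemma 3 and the uniformity of its direction, w.o.p.
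$$U_I(t)^\top z_j(t)=f_I(t)/\sqrt d+o(1)\quad\text{in norm},\tag{14}$$
where $f_I(t)$ is standard Gaussian and independent of the other clusters.

Let $\mathcal Y$ be the compact set of arrays $y_J(t)=U_J(t)^\top v(t)$, $J\ne I$, where $v$ extends $z_j$ and all $\|y_J(t)\|$ are at most a large constant. Let $G_J(t)$ have rows $G_k(t)^\top$, $k\in C_J$. We apply Lemma 2 conditionally on cluster $I$ and $f_I$, with one block for each pair $(J,t)$. Write $f(t)=(f_L(t))_{L\le P}$ and $R=[R_1,\dots,R_P]$.

### A. Success

By Lemma 4, there is an $(\ell,\kappa)$-solution with $\ell=\lambda-\varepsilon/3$ and constant $\kappa>0$.

We first reduce its operator norm. The matrix $Q=(U_J^\top R_L)_{J,L\le P}$ has $\|Q\|_F^2=O(d)$. Let $\Pi$ project onto its right singular vectors with singular value above $d^{1/4}$, so that $\Pi$ has rank $O(\sqrt d)$. Let $R^0$ have block $U_I$ in position $I$ and zeros elsewhere, and replace $R$ by $R(\mathrm{Id}-\Pi)+R^0\Pi$. This preserves (5a). It increases the left side of (5b), and changes $b_J$, by $O(d^{-1/4})$. The new $Q$ has operator norm $O(d^{1/4})$.

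Consider the extension
$$v=Rf/\sqrt d+\big(z_j-U_If_I/\sqrt d\big).$$
By (14), Gaussian concentration and the Hanson–Wright inequality, w.o.p.
$$\|y_J\|\le\sigma_J+o(1),\qquad\langle f_J,y_J\rangle\ge\sqrt d\,(b_J-o(1)).$$
In particular, $y\in\mathcal Y$.

For $k\in C_J$, let $u_k$ be $u_J(h_k)$ with coordinate $t$ multiplied by $\min(1,\|y_J(t)\|/\sigma_J(t))$. Then $\nu^*(u_k)\le\ell$. By (5c) and Bernstein's inequality, w.o.p.
$$\big\|\,\|y_J(t)\|h_J(t)-(u_k(t))_{k\in C_J}\big\|\le\sqrt d\,b_J(t)-\kappa\sqrt N+o(\sqrt d).$$

In Lemma 2, minimize over foreign arrays with $\|w\|=1$ and maximize over $\mathcal Y$. Take $\Psi=\ell\sum_k\nu(w_k)\ge\sum_k\langle u_k,w_k\rangle$, and reverse the signs of $G$ and $h$. For the above $y$,
$$\mathsf B\ge\big(\kappa\sqrt N-o(\sqrt d)\big)\sum_{J,t}\|w_J(t)\|\ge1.$$
Hence, w.o.p., every nonzero foreign $w$ admits an extension with
$$\sum_{J,t}\langle w_J(t),G_J(t)y_J(t)\rangle<\ell\sum_k\nu(w_k).$$
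Apply this to $w_k(t)/\|G_k(t)\|$. By (8) and $\ell<(1-\delta)\lambda$, the hypothesis of Lemma 1(a) holds. A union bound over $j$ proves (a).

### B. Failure

We need to replace extensions that depend arbitrarily on $f$ by linear ones.

**Lemma 5.** *Fix one modality and bounded numbers $(\sigma_J,\beta_J)_{J\ne I}$. Let $A$ be the set of $f\in\mathbb R^{Pd}$ for which some $v$ satisfies*
$$U_I^\top v=f_I/\sqrt d,\qquad\|U_J^\top v\|\le\sigma_J,\qquad\langle f_J,U_J^\top v\rangle\ge\sqrt d\,\beta_J\quad(J\ne I).$$
*If $A$ has Gaussian measure at least $1/d$, then some $R$ satisfies (5a), satisfies (5b) with $\sigma_J+o(1)$, and has $b_J\ge(\beta_J)_+-o(1)$.*

*Proof.* The set $A$ is closed, and Gaussian concentration gives $\mathbb E\operatorname{dist}(f,A)^2=O(\log d)$. For each $f$, select measurably a nearest point $f'\in A$ and a witness $v'$ in the span of the subspaces. Put $v(f)=v'+U_I(f_I-f_I')/\sqrt d$. Then
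$$U_I^\top v=f_I/\sqrt d,\quad\mathbb E\|U_J^\top v\|^2\le\sigma_J^2+o(1),\quad\mathbb E\langle f_J,U_J^\top v\rangle\ge\sqrt d\,(\beta_J-o(1)).$$
Set $R=\sqrt d\,\mathbb E[vf^\top]$. The first relation gives (5a), the second gives (5b) by Bessel's inequality, and the third gives $b_J\ge\beta_J-o(1)$. If $b_J<0$, replace $R_J$ by $-R_J$. ∎

Put $\ell=\lambda+\varepsilon/4$. By Lemma 4, (5) is not $(\ell,-\kappa)$-feasible for some constant $\kappa>0$. In Lemma 2, minimize over $\mathcal Y$ and maximize over $\sum_{J,t}\|w_J(t)\|\le1$. Take $\Psi=-\ell\sum_k\nu(w_k)$, and reverse the sign of $f_J$.

If $j$ is correct, Lemma 1(b) and (8) give an extension with $\nu^*((\langle G_k(t),y_J(t)\rangle)_t)\le\ell$ for all $J\ne I$ and $k\in C_J$. W.o.p., the least singular value of each $G_J(t)$ is at least $(\sqrt N-\sqrt d)/2$. So this $y$ lies in $\mathcal Y$, and $\min\max\mathsf A\le0$. It therefore suffices to show that $\min\max\mathsf B\ge1$ with probability tending to one.

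Fix a grid of mesh $\kappa/4$ in a large bounded box of parameters $(\sigma_J,\beta_J)_J$. Its size does not depend on $d$. With probability tending to one:

1. Relation (14) holds, and all $\|f_J(t)\|\le2\sqrt d$.
2. Every set $A$ of Lemma 5 that has grid parameters and contains $f(t)$ has measure at least $1/d$.
3. For each $J$, the empirical law of $(h_k)_{k\in C_J}$ is within $o(1)$ of the law of $g$ in quadratic Wasserstein distance.

On this event, suppose some $y\in\mathcal Y$ has $\max_w\mathsf B<1$. Put $\sigma_J=\|y_J\|$ and $\beta_J=\langle f_J,y_J\rangle/\sqrt d$. Replacing $\beta_J$ by $(\beta_J)_+$ can only decrease $\mathsf B$, and makes it concave in $w$. Write $\ell\nu(w_k)=\max_{\nu^*(u_k)\le\ell}\langle u_k,w_k\rangle$. The minimax theorem gives vectors $u_k$ with $\nu^*(u_k)\le\ell$ and
$$\|\sigma_J(t)h_J(t)-(u_k(t))_{k\in C_J}\|\le\sqrt d\,\big(\beta_J(t)_++o(1)\big)\quad\text{for all }J,t.$$

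Using item 3, couple a uniform index $k\in C_J$ with $g$, and set $u_J(g)=\mathbb E[u_k\mid g]$. By Jensen's inequality, (5d) holds and
$$\|\sigma_J(t)g_t-u_J(g)_t\|_{L^2}\le\sqrt\gamma\,\beta_J(t)_++o(1).$$

Next, add $U_If_I/\sqrt d-z_j$ to the extension. By item 1, this changes $\sigma_J$ and $\beta_J$ by $o(1)$. Round $\sigma_J$ up and $\beta_J$ down to the grid. By item 2, Lemma 5 supplies matrices satisfying (5a), and (5b) with $\sigma_J+\kappa/3$, for which $b_J\ge(\beta_J)_+-\kappa/3$.

With these matrices and scales, (5c) is violated by at most $2\kappa/3+o(1)$. So (5) is $(\ell,-\kappa)$-feasible, a contradiction. This proves (b). ∎

## Appendix D: Proof of Theorem 3

### A. Success

Let $j\in C_I$, $k\in C_J$ with $J\ne I$, and $a_t=a_{IJ}(t)$. By Lemma 3 and concentration on the sphere, w.o.p. $\|U_J(t)^\top z_j(t)\|\le a_t+O(d^{-1/10})$. Since $G_k$ is independent of $z_j$, (8) gives w.o.p.
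$$\sqrt d\,\|c_k(z_j)\|\le\|a\circ g\|+1$$
for a standard Gaussian vector $g$.

For $y>\varphi$, put $\tau=1-\varphi/y$. By concavity, $\log(1-\tau a_t^2)\ge a_t^2\log(1-\tau)$. Hence
$$\Pr(\|a\circ g\|^2>yT)\le e^{-\tau yT/2}\prod_t(1-\tau a_t^2)^{-1/2}\le e^{-TD(y)/2}.$$
For fixed $y$ slightly below $(1-\gamma)^2$, this is $o(n^{-2})$. By (10), $\sqrt{yT}+1<\lambda$ for large $d$. A union bound and Lemma 1(a) prove (a).

### B. Failure

Let $B$ be the set of $m=\lfloor\varphi T\rfloor$ modalities with a common subspace, and let $g_B$ be $g$ with the other coordinates set to zero.

*Step 1: for some fixed $\tau>1$, the number $p=\Pr(\nu^*(g_B)>\tau\lambda)$ satisfies $n^2p\to\infty$.*

Choose $\tau$ with $(1-\varepsilon)D(\tau^4(1-\gamma)^2)<D((1-\gamma)^2)$. By passing to subsequences, we may assume that $T$ is bounded or tends to infinity. Note that
$$\|c\|_\infty\le(1+\rho)\nu^*(c)\le\|c\|.\tag{15}$$
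If $T$ is bounded, then (4) and (15) bound $(1+\rho)\lambda$, so $p$ is bounded below.

Let $T\to\infty$, and put $M^2=\mathbb E\nu^*(g)^2$ and $M_B^2=\mathbb E\nu^*(g_B)^2$. By (15), $(1+\rho)\nu^*$ is 1-Lipschitz, and its means at $g$ and $g_B$ diverge. So $\nu^*(g)/M$ and $\nu^*(g_B)/M_B$ tend to one in probability.

The norm $\|\eta_\lambda(g)\|$ is the distance from $g$ to $\{\nu^*\le\lambda\}$. Therefore $\gamma T\le\mathbb E\|g\|^2(1-\lambda/\nu^*(g))_+$, which gives $\lambda\le(1-\gamma+o(1))M$.

By (2), $u\mapsto\nu^*(\sqrt u)^2$ is positively homogeneous with a convex sublevel set, so it is convex on $\mathbb R_+^T$. Averaging over all subsets of size $m$ gives $M_B^2\ge(m/T)M^2$. Thus, with probability at least $1/2$,
$$\frac{\nu^*(g_B)}{\|g_B\|}\ge\frac{(1-o(1))\lambda}{(1-\gamma)\sqrt T}.$$
This event is independent of $\|g_B\|$. By Cramér's theorem,
$$p\ge\tfrac12\Pr\big(\chi_m^2>\tau^4(1-\gamma)^2T\big)=\exp\Big(-\frac T2\big[D(\tau^4(1-\gamma)^2)+o(1)\big]\Big).$$
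The claim follows from $T\le(1-\varepsilon)T^*$.

*Step 2: w.o.p., $\langle z_j(t),z_{j'}(t)\rangle=O(d^{-1/22})$ for all $j\ne j'$ and $t\in B$.*

For different clusters, the directions are independent and uniform, and the claim follows from Lemma 3.

Within one cluster, let $Z$ be the feasible set of (7) with both $j$ and $j'$ omitted. Let $\zeta(x)$ be the least-norm maximizer of $\langle x,\cdot\rangle$ on $Z$. By Lemma 3, $z_j$ is near-optimal in $Z$, so $\|z_j-\zeta(x_j)\|\le d^{-1/22}$. The same holds for $j'$.

Condition on everything except $x_j(t)$. The function $F(x)=\langle\zeta(x)(t),\zeta(x_{j'})(t)\rangle$ is odd in $x(t)$, because $Z$ is invariant under a sign change of block $t$. So each of $\{F\ge0\}$ and $\{F\le0\}$ occupies at least half the sphere. By Lévy's inequality, w.o.p. there are $x^\pm$ within $\delta$ of $x_j$ with $\pm F(x^\pm)\ge0$.

By Lemma 3(i), $\zeta(x^\pm)$ loses at most $6\delta\sqrt T$ in the objective $\langle x_j,\cdot\rangle$, so it is near-optimal. By Lemma 3(ii), it lies within $d^{-1/22}$ of $\zeta(x_j)$. Hence $F(x_j)=O(d^{-1/22})$, as required.

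*Step 3: a foreign constraint is violated.*

Divide the clusters into two groups of at least $n/3$ objects each. Condition on the first group, assuming the conclusions of Lemma 3 and Step 2. For $j$ in the first group and $k\in C_J$ in the second, put
$$\Gamma_{jk}=\big(\mathbf 1_{t\in B}\langle U_J(t)G_k(t),z_j(t)\rangle\big)_t,\qquad E_{jk}=\{\nu^*(\Gamma_{jk})>\tau\lambda\}.$$
Events with different $k$ are independent.

For $j\ne j'$, the $2m$ nontrivial coordinates of $(\Gamma_{jk},\Gamma_{j'k})$ are Gaussian, with covariance $\mathrm{Id}+O(d^{-1/22})$ in operator norm. On the ball of squared radius $d^{1/50}$, their density is $1+o(1)$ times the standard one. Outside this ball, both laws have mass $o(n^{-4})=o(p^2)$. Therefore, uniformly,
$$\Pr(E_{jk})=(1+o(1))p,\qquad\Pr(E_{jk}\cap E_{j'k})=(1+o(1))p^2.$$
Since $n^2p\to\infty$, Chebyshev's inequality shows that some $E_{jk}$ occurs with probability tending to one.

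For this pair, every extension $v$ of $z_j$ has $c_k(v)=c_k(z_j)$ on $B$, because the subspaces coincide there. By (8) and monotonicity, $\nu^*(c_k(v))>r$. By Lemma 1(b), $j$ is incorrect. ∎
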